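\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\mv}{\,\mid\,}
\newcommand{\oB}{\bar{\mathcal B}}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\Sp}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\OO}{\mathcal O}
\newcommand{\xb}{\bar x}
\newcommand{\xba}{{\bar x^\ast}}
\newcommand{\ub}{\bar u}
\newcommand{\BJ}{\overline\nabla\Phi(\ub)}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\rge}{\operatorname{rge}}
\newcommand{\co}{\operatorname{conv}}
\newcommand{\reg}{\operatorname{reg}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
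\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{On second-order conditions for prox-regular functions which are decided by the SC derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent{\bf Abstract.}
The subspace containing (SC) derivative of the subgradient mapping of a prox-regular function is a family of subspaces inside the graph of the limiting coderivative. Gfrerer has shown that this family already yields the exact bound of variational convexity. We ask which other conditions on the coderivative it decides. For twice epi-differentiable functions on $\R^n$, the inequality given by a nondegenerate, indefinite and strictly feasible quadratic form is decided if and only if the form has signature $(n,n)$. The kernel condition given by a subspace is decided if and only if the subspace is vertical or has dimension at least $n$. The decision involves comparing the signs of certain determinants. For quadratic inequalities this comparison is superfluous only for sector conditions, such as the one for variational convexity, and possibly for their limits. Our main tool, valid for all prox-regular functions, is an upper estimate of the coderivative by the convex hull of the SC derivative in Pl\"ucker coordinates. As applications we obtain the exact bound of metric regularity and the eigenvalues of the coderivative from the SC derivative.
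}

\section{Introduction}

Many stability properties of a lower semicontinuous (lsc) function $f:\R^n\to(-\infty,\infty]$ are characterized by the limiting coderivative of the subgradient mapping $\partial f$. Most of these criteria are of one of two kinds. The first is a {\em quadratic inequality} $Q(z,z^*)\geq0$ which has to hold on the graph of the coderivative. Tilt stability \cite{PR98} and variational strong convexity \cite{Ro19,KMP} correspond to $Q=\skalp{z^*,z}-s\norm z^2$, and a bound $\kappa$ on the modulus of metric regularity corresponds to $Q=\kappa^2\norm{z^*}^2-\norm z^2$. The second is a {\em kernel condition}, which requires that the graph meets a given subspace only at the origin. The Mordukhovich criterion and second-order qualification conditions are of this kind.

The graph of the coderivative is a nonconvex cone and is often hard to compute. The {\em subspace containing (SC) derivative} of Gfrerer and Outrata \cite{GO22} retains only a family of $n$-dimensional subspaces of this cone. Gfrerer \cite{Gfr} extended both derivatives to prox-regular functions without subdifferential continuity. He proved that $\skalp{z^*,z}\geq s\norm z^2$ holds on the whole cone as soon as it holds on these subspaces; see \cite{KMPV} for related results on quadratic bundles. Other inequalities behave differently. For $f(x)=x|x|/2$ the SC derivative at the origin consists of the two lines $z^*=\pm z$, but the inequality $|z^*|^2\geq|z|^2$ fails at the element $(1,0)$ of the cone. This leads to the question of the present paper: {\em which conditions on the limiting coderivative can be decided from the SC derivative, and how?}

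We have not found this question in the literature. The only general upper estimate known to us encloses the coderivative by means of the Clarke Jacobian of a proximal mapping, see \cite[Proposition 7.1]{GO22} and \cite[Theorem 2.8]{GO26}. Gfrerer and Outrata \cite{GO26} deduce from it that the second-order qualification condition can be checked on the SC derivative. They also characterize the Aubin property of KKT mappings when this derivative is a singleton, or under a condition related to variational sufficiency. However, their estimate encloses the strict graphical derivative as well, so it cannot detect metric regularity where strong metric regularity fails. For definable functions, Ouyang and Milzarek \cite{OM} have characterized when the former property implies the latter.

Our answer starts from the observation that the $(P,W)$-bases, by which the subspaces are represented in \cite{Gfr}, carry an orientation. Oriented subspaces can be averaged in Pl\"ucker coordinates, and we prove that the resulting convex hull encloses the coderivative (Theorem \ref{ThHull}). This estimate involves no proximal parameter. It implies the known estimate for every value of that parameter and can be strictly sharper than all of them together. It leads to the following picture for nondegenerate indefinite forms $Q$ which are positive definite on the graph of some symmetric matrix.
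\begin{enumerate}
\item If $Q$ has signature $(n,n)$, it suffices to check the inequality on the subspaces and to verify that certain determinants have a common sign. For twice epi-differentiable $f$ this is also necessary (Theorem \ref{ThSplit}).
\item If $Q$ has any other signature, no criterion in terms of the SC derivative exists. There are two twice epi-differentiable $C^{1,1}$ functions with the same SC derivative of which exactly one satisfies the inequality (Theorem \ref{ThClass}).
\item If the sign check is superfluous for every $f$, then $Q$ is a limit of sector forms. For sector forms it is indeed superfluous (Theorem \ref{ThSector}).
\end{enumerate}
Kernel conditions are classified without any restriction on the subspace.

Several ideas come from elsewhere. Determinants of a common sign are familiar from polyhedral variational inequalities \cite{Rob,DR} and from generalizations of piecewise smooth equations \cite{Fu13}. Taking convex combinations of minors is the idea behind polyconvexity \cite{Ball}. Integrating a Jacobian over a level set is a standard device for mappings of bounded distortion \cite{Re,MV}, and Section 5 uses the Riccati flow as in linear-quadratic control \cite{Wi}. Further credits are given where they are due.

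Section 2 collects the known facts which we need. The upper estimate is proved in Section 3, and Sections 4 and 5 contain the classifications. Section 6 treats metric regularity and the eigenvalues of the coderivative.

We identify $\R^n\times\R^n$ with the space $\R^{2n}$ of columns and call the vectors $(0,z^*)$ {\em vertical}. We put $J(z,z^*):=(z^*,-z)$, so that $J^T=-J$. The closed ball with center $u$ and radius $t$ is $\oB_t(u)$. For a Lipschitz mapping $\Psi$, the Jacobian is $\nabla\Psi$, and $\overline\nabla\Psi(u)$ is the set of all limits of $\nabla\Psi(u_k)$ with $u_k\to u$. The {\em index} of a symmetric matrix is the number of its negative eigenvalues.

\section{Preliminaries from variational analysis}

For subgradients, tangent and normal cones, coderivatives and epi-derivatives we follow \cite{RW}. Throughout, $f$ is lsc and {\em prox-regular} at $\xb$ for $\xba\in\partial f(\xb)$. Thus there are $r\geq0$ and $\epsilon>0$ such that
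\[f(x')\geq f(x)+\skalp{x^*,x'-x}-\frac r2\norm{x'-x}^2\]
holds whenever $\norm{x'-\xb}<\epsilon$ and $(x,x^*)$ belongs to
\[\Gamma:=\{(x,x^*)\in\gph\partial f\mv \norm{x-\xb}<\epsilon,\ \norm{x^*-\xba}<\epsilon,\ f(x)<f(\xb)+\epsilon\}.\]
By \cite[Proposition 3.5]{Gfr}, the $f$-attentive derivatives of $\partial f$ are the ordinary derivatives of the mapping with graph $\Gamma$. We may take this as their definition. The graph of the {\em $f$-attentive limiting coderivative} is
\[\D:=\gph D^*_f(\partial f)(\xb,\xba)=\{w\in\R^{2n}\mv Jw\in N_\Gamma(\xb,\xba)\}.\]
The {\em $f$-attentive SC derivative} $\Sp:=\Sp_f(\partial f)(\xb,\xba)$ consists of all limits, in the Grassmannian, of tangent cones $T_\Gamma(x_k,x_k^*)$ which are $n$-dimensional subspaces, where $\Gamma\ni(x_k,x_k^*)\to(\xb,\xba)$.

An $n$-dimensional subspace $L\subset\R^{2n}$ is {\em self-adjoint} if $\skalp{Jw,w'}=0$ for all $w,w'\in L$. Such a subspace has a unique representation
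\[L=\rge(P,W):=\rge Z_{P,W},\qquad Z_{P,W}:=\begin{pmatrix}P\\W\end{pmatrix},\]
where $P$ is an orthogonal projection and $W$ is symmetric with $W=PWP+I-P$. It is the graph of a symmetric matrix exactly when it contains no nonzero vertical vector. These graphs are dense among the self-adjoint subspaces. The set $\Sp$ is nonempty and compact, and each $L\in\Sp$ is self-adjoint and satisfies $L\subset\D$, see \cite[Sections 2 and 3]{Gfr}. We write $\M$ for the set of all pairs $(P,W)$ with $\rge(P,W)\in\Sp$.

We call $f$ {\em twice epi-differentiable around} $(\xb,\xba)$ if it is twice epi-differentiable at $x$ for $x^*$ for all $(x,x^*)\in\Gamma$ near $(\xb,\xba)$. Fully amenable functions \cite[Chapter 13]{RW} and definable prox-regular functions \cite{OM} have this property. So do $C^{1,1}$ functions with directionally differentiable gradient.

\begin{proposition}\label{PropChart}
Fix $c>r$, and put $\Lambda(z,z^*):=cz+z^*$ and $\ub:=\Lambda(\xb,\xba)$. There is a Lipschitz mapping $\xi:\R^n\to\R^n$, the gradient of a convex function, such that
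\[\Phi(u):=(\xi(u),u-c\xi(u))\]
maps a neighborhood of $\ub$ onto a neighborhood of $(\xb,\xba)$ in $\Gamma$, with inverse $\Lambda$. Moreover,
\[\Sp=\{\rge Z\mv Z\in\BJ\}.\]
If $f$ is twice epi-differentiable around $(\xb,\xba)$, then $\Phi$ is directionally differentiable at all points near $\ub$.
\end{proposition}
\begin{proof}
Near $(\xb,\xba)$ the set $\Gamma$ coincides with $\gph\partial\widehat f$ for an lsc function $\widehat f$ such that $\widehat f+\frac r2\norm\cdot^2$ is convex \cite[Remark 2.8]{Gfr}. Take $\xi:=(\partial\widehat f+cI)^{-1}$, the gradient of the conjugate of $\widehat f+\frac c2\norm\cdot^2$. The formula for $\Sp$ follows from \cite[Proposition 3.17]{GO22}. Twice epi-differentiability is equivalent to proto-differentiability of the mapping with graph $\Gamma$ \cite[Theorem 6.1]{PR96}, and hence of $\xi$. For a Lipschitz mapping this means directional differentiability.
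\end{proof}

The first part of the next lemma says that the $(P,W)$-bases have the orientation induced by $\Phi$.

\begin{lemma}\label{LemDet}
\begin{enumerate}
\item[(i)] If $Z\in\BJ$ and $\rge Z=\rge(P,W)$, then $Z_{P,W}=Z(cP+W)$ and $cP+W$ is positive definite.
\item[(ii)] If $X,Z$ are $2n\times n$ matrices and $\rge Z$ is self-adjoint, then $\det(X,Z)=\det(X^TJZ)$.
\end{enumerate}
\end{lemma}
\begin{proof}
ad (i): We have $Z_{P,W}=ZR$ with $R$ nonsingular, and applying $\Lambda$ gives $R=cP+W$. The upper block $B$ of $Z$ is positive semidefinite, and $P=BR$. Hence $R=RP+I-P=RBR+I-P$ is positive semidefinite, and therefore positive definite.

ad (ii): A change of basis in $\rge Z$ multiplies both sides by the same factor. So we may assume that $Z$ has orthonormal columns, with upper and lower blocks $Z_1,Z_2$. Then $O:=(JZ,Z)$ is orthogonal and $\det O=|\det(Z_2+iZ_1)|^2\geq0$, whence $\det O=1$. The matrix $O^T(X,Z)$ is block triangular with diagonal blocks $(JZ)^TX$ and $I$.
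\end{proof}

We will also use the following known results.

\begin{theorem}\label{ThKnown}
\begin{enumerate}
\item[(i)] {\rm(Mordukhovich criterion, \cite[Theorem 9.43]{RW})} Let the graph of a mapping $F$ be locally closed at its point $(x,y)$. Then $F$ is metrically regular at $x$ for $y$ if and only if $0\in D^*F(x,y)(z)$ implies $z=0$. In this case the exact bound $\reg F(x,y)$ is the least $\kappa\geq 0$ such that $\norm z\leq\kappa\norm{z^*}$ whenever $z^*\in D^*F(x,y)(z)$.
\item[(ii)] {\rm(\v Cernavski\u\i\ and V\"ais\"al\"a, \cite{Va}, \cite[Section I.4]{Ri})} If $\Psi$ is a continuous open mapping with discrete fibers from a connected open subset of $\R^n$ into $\R^n$, then its local degree has the same sign at all points.
\item[(iii)] {\rm(Guerra and Tione, \cite[Theorem 1.1]{GT})} Let $\psi$ be $C^{1,1}$ on a connected open set and let $\delta>0$. If $\det\nabla^2\psi>\delta$ almost everywhere, or $\det\nabla^2\psi<-\delta$ almost everywhere, then the index of $\nabla^2\psi$ is constant almost everywhere.
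\item[(iv)] {\rm(Jensen, \cite[Lemma A.3]{CIL})} Let $u$ be a strict local maximizer of a $C^{1,1}$ function $\psi$. In each neighborhood of $u$, the points which locally maximize $\psi+\skalp{p,\cdot}$ for some $p$ form a set of positive measure.
\end{enumerate}
\end{theorem}

\section{The convex hull of the SC derivative}

For $w\in\R^{2n}$ and a $2n\times n$ matrix $Z$, let $w\wedge Z$ be the vector of all minors of order $n+1$ of the matrix $(w,Z)$. It depends linearly on the Pl\"ucker vector of $Z$, that is, on the minors of order $n$. If $Z$ has rank $n$, then $w\wedge Z=0$ means $w\in\rge Z$. Thus $w$ lies in a subspace from $\Sp$ exactly when one of the vectors $w\wedge Z_{P,W}$, $(P,W)\in\M$, vanishes. We will show that for $w\in\D$ a convex combination of them vanishes.

We begin with a lemma which will be used twice. In this section, gradients of real functions are rows.

\begin{lemma}\label{LemTest}
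Let $w\in\D$. Let $\Theta$ be a real function which is continuous near the compact set $\Omega:=\{(w^TJZ,Z)\mv Z\in\BJ\}$ and positive on $\Omega$. Then there is $\delta>0$ with the following property. Every neighborhood of $\ub$ contains a closed ball $K$, with center $u_0$ say, on which there is a Lipschitz function $\varphi$ satisfying
\[\varphi(u_0)=0,\qquad\varphi>0\mbox{ on }K\setminus\{u_0\},\qquad\Theta(\nabla\varphi,\nabla\Phi)\geq\delta\mbox{ almost everywhere on }K.\]
\end{lemma}
\begin{proof}
Choose $\delta,\eta>0$ such that $\Theta\geq\delta$ at all points within distance $\eta$ of $\Omega$. There are $u_0$ arbitrarily near $\ub$ and $w'$ arbitrarily near $w$ such that $Jw'$ is a regular normal to $\Gamma$ at $\Phi(u_0)$. Since $\Phi$ is Lipschitz, $\skalp{Jw',\Phi(u)-\Phi(u_0)}\leq o(\norm{u-u_0})$. Because of $J^T=-J$, the function
\[\varphi(u):=(w')^TJ\big(\Phi(u)-\Phi(u_0)\big)+\frac\eta2\norm{u-u_0}\]
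is therefore positive on $K\setminus\{u_0\}$ for a small ball $K$ around $u_0$. Almost everywhere we have $\norm{\nabla\varphi-(w')^TJ\nabla\Phi}=\eta/2$. The distance from $\nabla\Phi(u)$ to $\BJ$ tends to zero as $u\to\ub$. Hence $(\nabla\varphi,\nabla\Phi)$ stays within distance $\eta$ of $\Omega$ if $(u_0,w')$ is close enough to $(\ub,w)$ and $K$ is small enough.
\end{proof}

\begin{theorem}\label{ThHull}
Let $f$ be prox-regular at $\xb$ for $\xba$. Then
\[0\in\co\{w\wedge Z_{P,W}\mv(P,W)\in\M\}\qquad\mbox{for every }w\in\D.\]
\end{theorem}
\begin{proof}
By Lemma \ref{LemDet}(i), the vectors in question are positive multiples of the elements of the compact set $\{w\wedge Z\mv Z\in\BJ\}$. If the assertion fails for some $w\in\D$, then some linear functional is positive on this set.

Up to sign, the components of $w\wedge Z$ are the determinants $\det(w,C,Z)$, where $C$ runs through the matrices formed by $n-1$ standard unit vectors of $\R^{2n}$. By Lemma \ref{LemDet}(ii) there are therefore reals $\gamma_C$ such that
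\[\Theta(p,Z):=\sum_C\gamma_C\det\begin{pmatrix}p\\C^TJZ\end{pmatrix}\]
is positive on the set $\Omega$ of Lemma \ref{LemTest}. Take $\delta$, $K$ and $\varphi$ from that lemma. Choose $t>0$ smaller than the minimum of $\varphi$ on the boundary of $K$, and put $g:=\min\{\varphi-t,0\}$.

The Lipschitz mappings $(g,C^TJ\Phi)$ and $(0,C^TJ\Phi)$ from $K$ to $\R^n$ agree near the boundary of $K$. So their Jacobian determinants have the same integral, which is zero. Summation over $C$ yields
\[\int_K\Theta(\nabla g,\nabla\Phi)\,du=0.\]
But the integrand is at least $\delta$ almost everywhere on the nonempty open set $\{\varphi<t\}$. It vanishes almost everywhere on the rest of $K$, where $g=0$. This is a contradiction.
\end{proof}

\begin{definition}
Let $N=\rge X$ be an $n$-dimensional subspace of $\R^{2n}$, where $X$ has the upper and lower $n\times n$ blocks $X_1,X_2$. We call $\Sp$ {\em coherently oriented with respect to $N$} if the numbers
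\[\det(X,Z_{P,W})=\det(X_1^TW-X_2^TP),\qquad(P,W)\in\M,\]
are all positive or all negative.
\end{definition}

This does not depend on the basis $X$, and $N$ need not be self-adjoint. If $L\cap N=\{0\}$, we denote by $\pi_L$ the projection onto $N$ along $L$.

\begin{theorem}\label{ThKernel}
Let $f$ be prox-regular at $\xb$ for $\xba$ and let $N\subset\R^{2n}$ be an $n$-dimensional subspace. Consider the following statements.
\begin{enumerate}
\item[(i)] $\Sp$ is coherently oriented with respect to $N$.
\item[(ii)] $\D\cap N=\{0\}$.
\item[(iii)] $L\cap N=\{0\}$ for all $L\in\Sp$, and $0\in\co\{\pi_Lw\mv L\in\Sp\}$ for all $w\in\D$.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Leftrightarrow$(iii). If $f$ is twice epi-differentiable around $(\xb,\xba)$, all three statements are equivalent.
\end{theorem}
\begin{proof}
Let $N=\rge X$.

ad (i)$\Rightarrow$(iii): The determinants are nonzero, so each $L=\rge(P,W)\in\Sp$ is complementary to $N$. By Cramer's rule, the coordinates of $\det(X,Z_{P,W})\,\pi_Lw$ in the basis $X$ are obtained from $\det(X,Z_{P,W})$ by replacing one column of $X$ by $w$. They are fixed linear functions of $w\wedge Z_{P,W}$. By Theorem \ref{ThHull}, a convex combination of the vectors $\det(X,Z_{P,W})\,\pi_Lw$ vanishes. Since the determinants have a common sign, (iii) follows.

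ad (iii)$\Rightarrow$(ii): For $w\in N$ we have $\pi_Lw=w$.

For the remaining implications assume (ii). Then $L\cap N=\{0\}$ for all $L\in\Sp$, because $L\subset\D$. So $X^TJZ$ is nonsingular for all $Z\in\BJ$. We claim that
\[\Psi:=X^TJ\Phi\]
is metrically regular at $\ub$. Suppose that $0\in D^*\Psi(\ub)(y)=\partial\skalp{y,\Psi}(\ub)$. Then $\skalp{y,\Psi}=-\skalp{JXy,\Phi}$ has regular subgradients $p_k\to0$ at points $u_k\to\ub$. Since $\Lambda\Phi(u)=u$, the vector $JXy+\Lambda^Tp_k$ is a regular normal to $\Gamma$ at $\Phi(u_k)$. Hence $Xy\in\D\cap N$ and $y=0$, which proves the claim by Theorem \ref{ThKnown}(i). Consequently there are $\kappa>0$ and an open ball $U$ around $\ub$ with
\begin{equation}\label{EqCover}
\oB_t(\Psi(u))\subset\Psi\big(\oB_{\kappa t}(u)\big)\qquad\mbox{whenever }\oB_{\kappa t}(u)\subset U.
\end{equation}

ad (ii)$\Rightarrow$(iii): Suppose that the inclusion in (iii) fails for some $w\in\D$. For $L=\rge Z$, $Z\in\BJ$, write $\pi_Lw=Xy_Z$. From $(w-Xy_Z)^TJZ=0$ we get $y_Z^T=w^TJZ(X^TJZ)^{-1}$. The vectors $y_Z$ form a compact set whose convex hull misses the origin. So there is a unit vector $e$ with $y_Z^Te<0$ for all $Z$. Lemma \ref{LemTest}, applied to $\Theta(p,Z):=-p(X^TJZ)^{-1}e$, provides $\delta$, a ball $K\subset U$ with center $u_0$ and a function $\varphi$. Outside a null set $\Sigma\subset K$, both $\varphi$ and $\Psi$ are differentiable and
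\[\nabla\varphi\,(\nabla\Psi)^{-1}e\leq-\delta.\]

The set $\Psi(\Sigma)$ is null. By Fubini's theorem, for almost every $v$ the line $v+\R e$ meets $\Psi(\Sigma)$ in a set of length zero. By \eqref{EqCover} we can choose $u_k\to u_0$ such that all points $v_k:=\Psi(u_k)$ have this property. Let $T>0$ be such that $2\kappa T$ is less than the radius of $K$. For large $k$ there is a $\kappa$-Lipschitz curve $\gamma_k:[0,T]\to K$ with
\[\gamma_k(0)=u_k,\qquad\Psi(\gamma_k(t))=v_k+te.\]
It is obtained as in \cite{BJLPS}, by applying \eqref{EqCover} along finer and finer partitions of $[0,T]$ and using the Arzel\`a--Ascoli theorem. For almost every $t$ we have $\gamma_k(t)\notin\Sigma$ and $\gamma_k'(t)=\nabla\Psi(\gamma_k(t))^{-1}e$. Hence $0\leq\varphi(\gamma_k(T))\leq\varphi(u_k)-\delta T$, which contradicts $\varphi(u_k)\to0$.

ad (ii)$\Rightarrow$(i) under twice epi-differentiability: After shrinking $U$, the mapping $\Psi$ is directionally differentiable on $U$. We first show that its fibers in $U$ are discrete. This fact is due to Fusek \cite{Fu01}, and we include a short proof. Suppose that $u\in U$ is not isolated in its fiber. Then the positively homogeneous Lipschitz mapping $\Psi_1:=\Psi'(u;\cdot)$ vanishes at some $d\neq0$. A subsequence of the mappings $\Psi_1(kd+\cdot)$, $k\to\infty$, converges locally uniformly to a Lipschitz mapping $\Psi_2$. For $s\in\R$ and large $k$,
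\[\Psi_1(kd+y+sd)=\Big(1+\frac sk\Big)\Psi_1\Big(kd+\frac y{1+s/k}\Big),\]
so $\Psi_2(y+sd)=\Psi_2(y)$. Thus the range of $\Psi_2$ is the Lipschitz image of a hyperplane and has measure zero. On the other hand, the inclusion in \eqref{EqCover} is preserved under translations, rescalings and locally uniform limits. It therefore holds for $\Psi_1$ and $\Psi_2$ and all balls. So $\Psi_2$ is surjective, a contradiction.

By \eqref{EqCover} the mapping $\Psi$ is open on $U$, and Theorem \ref{ThKnown}(ii) applies. Where $\nabla\Psi$ exists and is nonsingular, the local degree is the sign of $\det\nabla\Psi$. Hence the nonzero numbers $\det(X^TJZ)$, $Z\in\BJ$, have a common sign. Now (i) follows from Lemma \ref{LemDet}.
\end{proof}

\begin{remark}\label{RemClarke}
For $N=\ker\Lambda$ the determinants are $\det(cP+W)>0$, so (i) always holds. Here $\pi_Lw=w-Z\Lambda w$ for $L=\rge Z$, $Z\in\BJ$, and (iii) becomes
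\begin{equation}\label{EqClarke}
\D\subset\bigcup\{\rge Z\mv Z\in\co\BJ\}.
\end{equation}
This is the estimate of \cite{GO22,GO26}. Example \ref{Ex} shows that Theorem \ref{ThHull} is strictly stronger, even if \eqref{EqClarke} is used for all $c$. The implication (i)$\Rightarrow$(ii) alone could also be derived from the openness of mappings of bounded length distortion \cite{MV}.
\end{remark}

\section{On conditions which are decided by the SC derivative}

\begin{definition}
A condition on $\D$ is {\em decided by the SC derivative} if the following holds. Whenever two functions are prox-regular at, and twice epi-differentiable around, their reference pairs and have the same SC derivative there, either both satisfy the condition or neither does.
\end{definition}

A quadratic form $Q$ on $\R^{2n}$ is called {\em strictly feasible} if it is positive definite on the graph of some symmetric matrix. If $Q$ is nonnegative on no self-adjoint subspace, the condition ``$Q\geq0$ on $\D$'' always fails. Among the remaining forms, the nondegenerate strictly feasible ones are open and dense, as one sees by adding a small multiple of $\norm\cdot^2$.

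\begin{theorem}\label{ThSplit}
Let $f$ be prox-regular at $\xb$ for $\xba$, and let the quadratic form $Q$ be negative definite on an $n$-dimensional subspace $N$. Consider the following statements.
\begin{enumerate}
\item[(i)] $Q\geq0$ on every $L\in\Sp$, and $\Sp$ is coherently oriented with respect to $N$.
\item[(ii)] $Q\geq0$ on every $L\in\Sp$, and $\D\cap N=\{0\}$.
\item[(iii)] $Q\geq0$ on $\D$.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Leftrightarrow$(iii). If $f$ is twice epi-differentiable around $(\xb,\xba)$, all three statements are equivalent.
\end{theorem}
\begin{proof}
The relations between (i) and (ii) follow from Theorem \ref{ThKernel}, and (iii)$\Rightarrow$(ii) is clear. Assume (ii) and let $w\in\D$. The function $y\mapsto Q(w-y)$ is concave on $N$. It is nonnegative at the points $\pi_Lw$, $L\in\Sp$, since $w-\pi_Lw\in L$. By Theorem \ref{ThKernel}(iii) it is nonnegative at $y=0$.
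\end{proof}

For the negative results we need functions with a prescribed SC derivative. The next lemma is a simple counterpart, for gradients, of the realization of connected sets of matrices as B-Jacobians in \cite{BFK}.

\begin{lemma}\label{LemPath}
Let $M$ be a $C^\infty$ mapping from $\R$ into the symmetric matrices which is constant on $(-\infty,0]$ and on $[1,\infty)$. Put $\K:=M([0,1])$ and let $a\in\R^n$ be a unit vector. Then there is an everywhere twice differentiable $C^{1,1}$ function $f_0$ such that $f_0(x)=\frac12\skalp{x,M(0)x}$ for $\skalp{a,x}\geq0$ and, at the reference pair $(0,0)$,
\[\Sp=\{\gph M'\mv M'\in\K\},\qquad\D=\bigcup_{M'\in\K}\gph M'.\]
\end{lemma}
\begin{proof}
For $k\geq1$ put $s_k(y):=-\frac1k\log\norm y$ and
\[g_k(y):=\tfrac12\big\langle y,\big(M(s_k(y))-M(0)\big)y\big\rangle.\]
This function vanishes for $\norm y\geq1$ and is quadratic near the origin, so it is of class $C^\infty$. Since $\norm{\nabla s_k(y)}=1/(k\norm y)$ and $\norm{\nabla^2s_k(y)}=1/(k\norm y^2)$, we have
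\[\nabla^2g_k(y)=M(s_k(y))-M(0)+O(1/k)\]
uniformly in $y$. The balls with centers $x_k:=-2^{-k}a$ and radii $\rho_k:=8^{-k}$ are disjoint and lie in the half-space $\skalp{a,x}<0$. Define
\[f_0(x):=\tfrac12\skalp{x,M(0)x}+\sum_{k\geq1}\rho_k^2\,g_k\Big(\frac{x-x_k}{\rho_k}\Big).\]
Off the origin, $f_0$ is smooth with bounded Hessian, and the cluster points of $\nabla^2f_0(x)$ as $x\to0$ form the set $\K$. On the $k$-th ball we have $\nabla f_0(x)-M(0)x=O(\rho_k)=o(\norm x)$. Hence $\nabla f_0$ is differentiable at the origin too, with derivative $M(0)$, and it is Lipschitz. Every tangent cone to $\gph\nabla f_0$ is therefore a self-adjoint subspace $L=\gph\nabla^2f_0(x)$, with regular normal cone $JL$. Passing to the limit gives both formulas.
\end{proof}

Given a symmetric matrix $H$ and a unit vector $a$, we put
\[L_{H,a}:=\{(z,Hz+\mu a)\mv z\perp a,\ \mu\in\R\},\qquad E_{H,a}:=\gph H+\R(0,a).\]
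The first subspace is self-adjoint. The second has dimension $n+1$ and contains the first. We say that a subspace {\em lies in} a cone $\OO$ if all its nonzero elements belong to $\OO$. For open $\OO$ this is an open condition on the subspace.

\begin{proposition}\label{PropKink}
Let $\OO\subset\R^{2n}$ be an open cone, let $H$ and $a$ be as above, and let $w=(z,z^*)$ satisfy $\skalp{a,z}\neq0$. All derivatives below are taken at $(0,0)$.
\begin{enumerate}
\item[(i)] If $L_{H,a}$ lies in $\OO$, there are a symmetric matrix $M_0$ and $T>0$ such that for
\begin{equation}\label{EqKink}
q(x):=\tfrac12\skalp{x,M_0x}+T\max\{\skalp{a,x},0\}^2
\end{equation}
every $L\in\Sp$ lies in $\OO$, while $\D$ contains $w$ or $-w$.
\item[(ii)] If $E_{H,a}$ lies in $\OO$, there are $C^{1,1}$ functions $f_0,f_1$ with directionally differentiable gradients and the same SC derivative such that $\D\setminus\{0\}\subset\OO$ for $f_0$, while $\D$ contains $w$ or $-w$ for $f_1$.
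\end{enumerate}
\end{proposition}
\begin{proof}
Replacing $w$ by $-w$ if necessary, we assume $\skalp{a,z}>0$. The linear mapping $b\mapsto\skalp{b,z}a+\skalp{a,z}b$ is invertible. So there is $b\in\R^n$ such that the matrices $H_\theta:=H+\theta(ab^T+ba^T)$ satisfy $H_1z=z^*$.

The subspace $\gph(H_\theta+saa^T)$ is spanned by the vectors $(y,Hy+\theta\skalp{b,y}a)$ with $y\perp a$, together with $(a/s,H_\theta a/s+a)$. As $|s|\to\infty$ it therefore tends to $L_{H,a}$, uniformly in $\theta\in[0,1]$. Fix $T>0$ such that $\gph(H_\theta\pm Taa^T)$ lies in $\OO$ for all $\theta\in[0,1]$, and put $M_0:=H_1-Taa^T$.

ad (i): The SC derivative of $\nabla q$ consists of the two subspaces $\gph(H_1\pm Taa^T)$. Since $\nabla q(x)=H_1x+T|\skalp{a,x}|a$, we have
\[\skalp{Jw,(x,\nabla q(x))}=-T\skalp{a,z}\,|\skalp{a,x}|\leq0\qquad\mbox{for all }x.\]
So $Jw$ is a regular normal to the cone $\gph\nabla q$ at the origin, and $w\in\D$.

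ad (ii): Consider the polygonal path with the successive vertices
\[H_1-Taa^T,\qquad H-Taa^T,\qquad H+Taa^T,\qquad H_1+Taa^T.\]
The graph of every matrix on this path lies in $\OO$. On the first and last segment this follows from the choice of $T$, and on the middle one the graphs are contained in $E_{H,a}$. Parametrize the path as in Lemma \ref{LemPath}, pausing at the vertices, and let $f_0$ be the resulting function. It has the required property.

Put $f_1:=f_0+T\max\{\skalp{a,\cdot},0\}^2$. The gradient of $f_1$ is directionally differentiable everywhere, and it is differentiable exactly where $\skalp{a,x}\neq0$. Its derivative is $\nabla^2f_0(x)$ if $\skalp{a,x}<0$ and $H_1+Taa^T$ if $\skalp{a,x}>0$. So $f_1$ has the same SC derivative as $f_0$. Finally, $\nabla f_1(x)=\nabla q(x)+o(\norm x)$. The tangent cone to $\gph\nabla f_1$ at the origin is thus $\gph\nabla q$, and $Jw$ is a regular normal as in (i).
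\end{proof}

We can now answer the question from the introduction.

\begin{theorem}\label{ThClass}
\begin{enumerate}
\item[(i)] Let $Q$ be a nondegenerate, indefinite and strictly feasible quadratic form on $\R^{2n}$. The condition ``$Q\geq0$ on $\D$'' is decided by the SC derivative if and only if $Q$ has signature $(n,n)$.
\item[(ii)] Let $N\subset\R^{2n}$ be a subspace. The condition ``$\D\cap N=\{0\}$'' is decided by the SC derivative if and only if $\dim N\geq n$ or $N\subset\{0\}\times\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
ad (i): For signature $(n,n)$, apply Theorem \ref{ThSplit}. Otherwise, let $Q$ be positive definite on $\gph H$. Being nondegenerate, $Q$ then has more than $n$ positive squares. So $\gph H$ is contained in an $(n+1)$-dimensional subspace on which $Q$ is positive definite. Every vector is congruent to a vertical one modulo $\gph H$, so this subspace has the form $E_{H,a}$. The nonempty open set $\{Q<0\}$ contains some $w=(z,z^*)$ with $\skalp{a,z}\neq0$. Now apply Proposition \ref{PropKink}(ii) with $\OO=\{Q>0\}$.

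ad (ii): For $\dim N>n$ the condition always fails, and for $\dim N=n$ we use Theorem \ref{ThKernel}. For vertical $N$ we follow \cite[Theorem 3.1]{GO26}. If $(0,z^*)\in\D$, then by \eqref{EqClarke} a convex combination of matrices $B\in\overline\nabla\xi(\ub)$ annihilates $z^*$. These matrices are positive semidefinite, so one of them annihilates $z^*$. Then $(0,z^*)$ belongs to the corresponding $L\in\Sp$. Hence $\D\cap N=\{0\}$ if and only if $L\cap N=\{0\}$ for all $L\in\Sp$.

It remains to treat the case where $\dim N<n$ and $N$ contains some $w=(z,z^*)$ with $z\neq0$. Choose a self-adjoint $L$ minimizing $\dim(L\cap N)$, and suppose that $0\neq w'\in L\cap N$. Pick $v\notin L+N$ with $\skalp{Jv,w'}\neq0$. The linear mapping $y\mapsto y+\skalp{Jv,y}v$ preserves the form $\skalp{J\cdot,\cdot}$. It maps $L$ onto a self-adjoint $L'$ with $L'\cap N=\{y\in L\cap N\mv\skalp{Jv,y}=0\}$, contrary to minimality. So $L\cap N=\{0\}$, and after a small perturbation $L=\gph H$.

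The subspace $\gph H+N$ is proper and therefore does not contain all vertical vectors. Hence there is a unit vector $a$ with $(0,a)\notin\gph H+N$ and $\skalp{a,z}\neq0$. Then $E_{H,a}$ lies in $\OO:=\R^{2n}\setminus N$, and Proposition \ref{PropKink}(ii) applies.
\end{proof}

\begin{remark}
Twice epi-differentiability enters only through the implication (ii)$\Rightarrow$(i) of Theorem \ref{ThKernel}. We do not know whether it can be dropped there. The negative assertions of Theorem \ref{ThClass} hold all the more in the class of all prox-regular functions.
\end{remark}

\section{On quadratic inequalities which need no orientation}

The characterization of variational convexity in \cite{Gfr} contains no determinants. We now identify the reason.

\begin{definition}
A quadratic form $Q$ is {\em transferable} if, for every prox-regular function and every reference pair, $Q\geq0$ on all $L\in\Sp$ implies $Q\geq0$ on $\D$. It is a {\em sector form} if
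\begin{equation}\label{EqSector}
Q(z,z^*)=\skalp{y^*,Ay}\qquad\mbox{with }y^*:=z^*-Hz,\quad y:=z-Gy^*,
\end{equation}
where $H$ is symmetric, $G$ is symmetric positive semidefinite, and all eigenvalues of $A$ have positive real part.
\end{definition}

The choice $A=I$, $G=0$, $H=sI$ gives $\skalp{z^*,z}-s\norm z^2$. For $A=I$ and nonsingular $G$, the form is nonnegative on the graph of a symmetric matrix $M$ exactly when $H\preceq M\preceq H+G^{-1}$.

\begin{theorem}\label{ThSector}
Let $Q$ be indefinite and strictly feasible. Then the following statements are equivalent.
\begin{enumerate}
\item[(i)] $Q$ is a sector form.
\item[(ii)] $Q$ is transferable, and the symmetric matrices on whose graphs $Q$ is positive definite have a common lower bound $sI$.
\end{enumerate}
If $Q$ is merely transferable, then $Q-\eta\norm\cdot^2$ is a sector form for all small $\eta>0$.
\end{theorem}
\begin{proof}
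ad (i)$\Rightarrow$(ii): By Lyapunov's theorem there is $Y\succ0$ with $AY+YA^T\succ0$. Let $L=\rge(P,W)$ be self-adjoint with $Q\geq0$ on $L$. We first show that
\begin{equation}\label{EqMono}
\skalp{y^*,y}\geq0,\quad\mbox{that is,}\quad\skalp{y^*,z}\geq\skalp{y^*,Gy^*}\qquad\mbox{on }L.
\end{equation}
The change of variables in \eqref{EqSector} preserves self-adjointness, so it maps $L$ onto some $\rge(P',W')$. The polynomial $\sigma\mapsto\det(P'+\sigma YW')$ does not vanish at $\sigma=i$. Indeed, let $(P'+iYW')p=0$. Multiplying by the conjugate transpose of $W'p$ and taking imaginary parts gives $W'p=0$, whence $P'p=0$ and $p=0$.

Thus for small $\sigma>0$ the self-adjoint subspace $\{(y+\sigma Yy^*,y^*)\mv(y,y^*)\in\rge(P',W')\}$ is the graph of a symmetric matrix $S$. From $\skalp{y^*,A(y+\sigma Yy^*)}\geq0$ we get $SA+A^TS\succeq0$, and so
\[S=\int_0^\infty e^{-tA^T}(SA+A^TS)e^{-tA}\,dt\succeq0.\]
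Hence $\skalp{y^*,y+\sigma Yy^*}\geq0$, and \eqref{EqMono} follows as $\sigma\downarrow0$. In particular, $L=\gph M$ implies $M\succeq H$, which gives the lower bound.

For $t\in[0,1]$ let $N_t$ be the subspace given by $z=(tG-Y)y^*$. It has the basis $X_t$ with blocks $tG-Y$ and $I+H(tG-Y)$. On $N_1$ we have $y=-Yy^*$, so $Q$ is negative definite there. By \eqref{EqMono}, $L\cap N_t=\{0\}$ for all $t$. Therefore $\det(X_1,Z_{P,W})$ has the same sign as
\[\det(X_0,Z_{P,W})=\det(-Y)\,\det\big(W+(Y^{-1}-H)P\big).\]
The last matrix is block triangular with respect to $\rge P\oplus\ker P$. One diagonal block is the identity. The other is the compression of $W-H+Y^{-1}$ to $\rge P$, which is positive definite by \eqref{EqMono}. So the sign is $(-1)^n$ for every such $L$, and $Q$ is transferable by Theorem \ref{ThSplit}.

For the rest of the proof, call a self-adjoint subspace {\em $Q$-positive} if $Q$ is positive definite on it. The remaining assertions rest on two claims.

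\smallskip
{\em Claim 1. If $Q$ is indefinite and transferable, then every $Q$-positive subspace is a graph.}

Let $\rge(P,W)$ be $Q$-positive and let $a\in\ker P$ be a unit vector. With $H:=PWP+m(I-P)$, the subspace $L_{H,a}$ tends to $\rge(P,W)$ as $m\to\infty$, so it is $Q$-positive for large $m$. Choose $w=(z,z^*)$ with $Q(w)<0$ and $\skalp{a,z}\neq0$. Then Proposition \ref{PropKink}(i) with $\OO=\{Q>0\}$ contradicts transferability.

\smallskip
{\em Claim 2. If $Q$ is strictly feasible and all $Q$-positive subspaces are graphs of matrices with a common lower bound, then $Q$ is a sector form.}

Write $Q(w)=\skalp{JRw,w}$ with $JR$ symmetric. Differentiation shows that the flow $e^{tR}$ preserves both $Q$ and $\skalp{J\cdot,\cdot}$. Let $L(0)$ be $Q$-positive. Then $L(t):=e^{tR}L(0)$ is $Q$-positive for all $t\in\R$. So $L(t)=\gph H(t)$ with symmetric matrices depending smoothly on $t$. Along a trajectory $w=(z,H(t)z)$ of the flow we have
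\[Q(w)=\skalp{Jw',w}=\skalp{H'(t)z+H(t)z',z}-\skalp{z',H(t)z}=\skalp{H'(t)z,z}.\]
Hence $H'(t)\succ0$. By monotonicity and the lower bound, the limits
\[H:=\lim_{t\to-\infty}H(t),\qquad G:=\lim_{t\to\infty}(H(t)-H)^{-1}\succeq0\]
exist, and $Y:=(H(0)-H)^{-1}-G\succ0$.

Define $y,y^*$ as in \eqref{EqSector}. Then $L(t)$ tends to the subspace $\{y^*=0\}$ as $t\to-\infty$ and to $\{y=0\}$ as $t\to\infty$. Both limits are self-adjoint. They are invariant under the flow, hence under $R$. Therefore $Q(w)=\skalp{JRw,w}$ vanishes on both, which means that $Q=\skalp{y^*,Ay}$ for some matrix $A$. Positivity on $L(0)=\{y=Yy^*\}$ gives $AY+YA^T\succ0$. By Lyapunov's theorem, the eigenvalues of $A$ have positive real part. This proves Claim 2.

\smallskip
The implication (ii)$\Rightarrow$(i) follows from the two claims. Finally, let $Q$ be transferable, and let $\eta>0$ be so small that $Q_\eta:=Q-\eta\norm\cdot^2$ is strictly feasible. The self-adjoint subspaces on which $Q_\eta\geq0$ form a compact set of $Q$-positive subspaces. By Claim 1 they are graphs, and by compactness the corresponding matrices are bounded. So Claim 2 applies to $Q_\eta$.
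\end{proof}

\begin{remark}
The necessity proofs use transferability only for the functions \eqref{EqKink} with two quadratic pieces. Not every limit of sector forms is transferable. For $n=1$, the form $-zz^*$ is such a limit and vanishes on the SC derivative of $|\cdot|$ at $(0,1)$, yet $(-1,-1)\in\D$. We do not determine which of the limits without a lower bound are transferable.
\end{remark}

\section{Point-based characterizations of metric regularity and of eigenvalues}

Let $\rho:=f(\xb)+\epsilon$, and let $\partial_\rho f$ be the mapping with graph $\{(x,x^*)\in\gph\partial f\mv f(x)<\rho\}$. Near $(\xb,\xba)$ this graph equals $\Gamma$.

\begin{corollary}\label{CorReg}
Let $f$ be prox-regular at $\xb$ for $\xba$ and let $h:\R^n\to\R^n$ be continuously differentiable. Put $A:=\nabla h(\xb)$, $\bar y:=h(\xb)+\xba$ and $F:=h+\partial_\rho f$.
\begin{enumerate}
\item[(i)] If the numbers $\det(AP+W)$, $(P,W)\in\M$, are all positive or all negative, then $F$ is metrically regular at $\xb$ for $\bar y$. The converse holds if $f$ is twice epi-differentiable around $(\xb,\xba)$.
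\item[(ii)] Whenever $F$ is metrically regular at $\xb$ for $\bar y$,
\[\reg F(\xb,\bar y)=\sup\{\norm{P(AP+W)^{-1}}\mv(P,W)\in\M\}.\]
\end{enumerate}
\end{corollary}
\begin{proof}
The graph of $D^*F(\xb,\bar y)$ consists of the pairs $(z,A^Tz+z^*)$ with $(z,z^*)\in\D$. So metric regularity means $\D\cap N=\{0\}$ for $N:=\gph(-A^T)$, and (i) follows from Theorem \ref{ThKernel}.

The form $\kappa^2\norm{A^Tz+z^*}^2-\norm z^2$ is negative definite on $N$. If $F$ is metrically regular, then by Theorem \ref{ThSplit} this form is nonnegative on $\D$ exactly when $\norm{P(A^TP+W)^{-1}}\leq\kappa$ for all $(P,W)\in\M$. The block decomposition along $\rge P\oplus\ker P$ shows that $P(A^TP+W)^{-1}$ is the transpose of $P(AP+W)^{-1}$. This gives (ii).
\end{proof}

\begin{remark}
For the indicator function of a convex polyhedron, (i) is the coherent orientation condition of \cite{Rob,DR}. Formulas of type (ii) were known under strong metric regularity \cite{GO22} and for tilt stability \cite[Theorem 5.1]{Gfr}.

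The criterion has no analogue for partial perturbations. Metric regularity of $(p,x)\mapsto h(p,x)+\partial_\rho f(x)$ is the kernel condition for $N=\{(z,-\nabla_xh^Tz)\mv\nabla_ph^Tz=0\}$. By Theorem \ref{ThClass}(ii), the SC derivative decides it only when $\nabla_ph$ is zero or surjective at the reference point.
\end{remark}

Call $\lambda\in\R$ an {\em eigenvalue} of the coderivative if $(z,\lambda z)\in\D$ for some $z\neq0$. For $(P,W)\in\M$, let $\lambda_1(P,W)\leq\dots\leq\lambda_n(P,W)$ be the eigenvalues of $W$ on $\rge P$, followed by $\dim\ker P$ copies of $+\infty$. By Lemma \ref{LemDet}(i), the numbers $1/(c+\lambda_k)$ are the eigenvalues of the corresponding matrix $B\in\overline\nabla\xi(\ub)$. So $\lambda_k$ attains a minimum $\lambda_k^-$ and a maximum $\lambda_k^+$ on $\M$, both possibly $+\infty$. By \cite[Corollary 5.4]{Gfr}, $\lambda_1^-$ is the exact bound of variational convexity. The next result gives the meaning of the other $2n-1$ numbers.

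\begin{corollary}\label{CorEig}
Let $f$ be prox-regular at $\xb$ for $\xba$. Then all eigenvalues of $D_f^*(\partial f)(\xb,\xba)$ belong to
\[\R\cap\bigcup_{k=1}^n[\lambda_k^-,\lambda_k^+].\]
If $f$ is twice epi-differentiable around $(\xb,\xba)$, every element of this set is an eigenvalue.
\end{corollary}
\begin{proof}
We apply Theorem \ref{ThKernel} to $N=\gph(\lambda I)$. The determinant $\det(W-\lambda P)$ is the product of the finite ones among the numbers $\lambda_k(P,W)-\lambda$. If $\lambda$ lies in none of the intervals, the sign of $\lambda_k(P,W)-\lambda$ is nonzero and independent of $(P,W)$. So $\lambda$ is not an eigenvalue.

Conversely, let $f$ be twice epi-differentiable around $(\xb,\xba)$ and suppose that $\lambda$ is not an eigenvalue. The mapping $\Psi(u)=u-(c+\lambda)\xi(u)$ from the proof of Theorem \ref{ThKernel} is the gradient of a $C^{1,1}$ function $\psi$. By that theorem, on some ball around $\ub$ the determinant of $\nabla^2\psi$ has one sign and is bounded away from zero wherever it exists. By Theorem \ref{ThKnown}(iii), the index of $\nabla^2\psi$ equals some $m$ almost everywhere on this ball.

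Let $u$ be any point of the ball at which $M:=\nabla^2\psi(u)$ exists. For $\eta>0$, the function
\[\psi-\skalp{\Psi(u),\cdot}-\tfrac12\skalp{\cdot-u,(M+\eta I)(\cdot-u)}\]
has a strict local maximum at $u$. By Theorem \ref{ThKnown}(iv), some Hessian of index $m$ is $\preceq M+\eta I$. Letting $\eta\downarrow0$, we see that the index of $M$ is at most $m$. The same argument for $-\psi$ shows that the index of $-M$ is at most $n-m$. Since $M$ is nonsingular, its index is $m$.

Hence all matrices in $\overline\nabla\Psi(\ub)$ are nonsingular with index $m$. Their eigenvalues are $(\lambda_k-\lambda)/(c+\lambda_k)$, to be read as $1$ if $\lambda_k=\infty$. Thus $\lambda_k^+<\lambda$ for $k\leq m$ and $\lambda_k^->\lambda$ for $k>m$.
\end{proof}

We close with an example which shows that Theorem \ref{ThHull} improves on \eqref{EqClarke}. It also shows that strong metric regularity, unlike metric regularity, cannot be read off the SC derivative. Another metrically regular subgradient mapping with a branching inverse, due to Ma and Sun, is discussed in \cite{OM}.

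\begin{example}\label{Ex}
In polar coordinates $(\varrho,\theta)$ on $\R^2$, let $f:=\varrho^2\cos3\theta$, with reference pair $(0,0)$. This is a $C^{1,1}$ function with directionally differentiable gradient. In the polar frame its Hessian is
\[\begin{pmatrix}2\cos3\theta&-3\sin3\theta\\-3\sin3\theta&-7\cos3\theta\end{pmatrix}.\]
With $t=\cos3\theta$, the determinant is $-9-5t^2$ and the eigenvalues are $\frac12\big(-5t\pm\sqrt{36+45t^2}\big)$. The Hessians form a closed smooth curve $\K$, and $\Sp$ consists of their graphs. By Corollary \ref{CorEig}, the set of eigenvalues of the coderivative is $[-7,-2]\cup[2,7]$. By Corollary \ref{CorReg}, $\nabla f$ is metrically regular with exact bound $1/2$.

On the other hand, $\nabla f(-x)=\nabla f(x)$. So $\nabla f$ is not strongly metrically regular, and the graph of its strict graphical derivative contains $\R^2\times\{0\}$. By \cite[Theorem 2.8]{GO26}, the right-hand side of \eqref{EqClarke} contains this plane for every $c$. Theorem \ref{ThHull} excludes all nonzero vectors of the plane, as the proof of Theorem \ref{ThKernel} shows.

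Now let $f_0$ be the function of Lemma \ref{LemPath} for the curve $\K$. It has the same SC derivative, so $\nabla f_0$ is metrically regular. Near the origin, $\nabla f_0$ is differentiable everywhere with negative Jacobian determinant. Its degree on a small ball with respect to small $v$ is therefore $-1$, and every solution of $\nabla f_0(x)=v$ in that ball contributes $-1$. So the solution is unique, and $\nabla f_0$ is strongly metrically regular.
\end{example}

\end{document}
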